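# Controllability of the heat equation by a time-independent shape: nowhere analytic and analytic boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet heat equation in a smooth bounded connected domain of $\mathbb R^n$, $n\ge2$, with zero initial datum and a nonzero real-analytic source independent of time. The control is a deformation of the domain, also independent of time. The quantity to be controlled is the interior temperature at a given time. We prove two opposite results. (i) If the deformed part of the boundary is nowhere analytic, the linearized problem is approximately controllable, and every finite family of independent linear measurements is locally exactly controllable for the nonlinear problem. (ii) Suppose that the whole boundary is analytic, the source is positive, and the observed region contains a hypersurface parallel and sufficiently close to the boundary. Then the closure of the range of the linearized problem has infinite codimension. Moreover, one measurement increases under every nonzero deformation that is small in a high Sobolev norm and supported on a set of small area.

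## Introduction

The walls of a furnace are built before the heating starts and do not move afterwards. How much of the temperature inside, at a given later time, can be adjusted through their design? Chenais and Zuazua [5] studied control by the shape of the domain for the Laplace equation, where a change of shape alters the solution by a harmonic function. Touboul [16] turned to evolution equations and let the domain move. His duality argument for the approximate controllability of the linearized heat equation uses deformations that depend on time. He then remarks, without further proof, that deformations independent of time would suffice.

A count of variables speaks against this remark, since such a control depends on $n-1$ variables and the target on $n$. In this article we ask for which domains it is true. The answer depends on the analyticity of the boundary.

The data, fixed throughout, are:

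- a bounded connected open set $\Omega_0\subset\mathbb R^n$, $n\ge2$, with $C^\infty$ boundary $M$ and outer normal $\nu$;
- a source $f=f(x)\not\equiv0$, real-analytic in a connected neighborhood of $\overline{\Omega_0}$;
- a time $T>0$, an open set $\omega\Subset\Omega_0$, and a nonempty open set $\gamma\subset M$.

For small $v\in C_c^\infty(\gamma)$, let $\Omega_v$ be the domain bounded by $\{x+v(x)\nu(x):x\in M\}$, and let
$$
\partial_ty_v-\Delta y_v=f\ \text{ in }\Omega_v,\qquad y_v=0\ \text{ on }\partial\Omega_v,\qquad y_v(0)=0 .
$$
The linearized state $y_v'$ solves the homogeneous heat equation in $\Omega_0$, with zero initial datum and boundary value $-v\,\partial_\nu y_0$. A *measurement* is a real distribution $g$ with compact support in $\Omega_0$, and we write $J_g(v)=\langle g,y_v(T)\rangle$. Averages, point values and derivatives of the temperature are examples. We consider two properties:

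- *approximate controllability of the linearized problem*: the traces $y_v'(T)|_\omega$ are dense in $L^2(\omega)$;
- *local exact controllability of measurements*: for linearly independent $g_1,\dots,g_N$ supported in $\omega$, arbitrarily small controls bring $(J_{g_1},\dots,J_{g_N})$ to every point of a neighborhood of its reference value.

Call $\gamma$ *nowhere analytic* if none of its nonempty open subsets is a real-analytic hypersurface. In that case both properties hold, however small $\gamma$ and $T$ are (Theorem 2.4).

Now let $M$ be analytic and $f>0$ on $\overline{\Omega_0}$, and let $\omega$ contain a hypersurface parallel and close enough to $M$. Then the first property fails even for $\gamma=M$ (Theorem 3.4), and the second fails whenever $\gamma$ has small area (Theorem 3.5). This happens although $\partial_\nu y_0\neq0$ at all positive times, so the remark in [16] is false in general.

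Both results concern the boundary function
$$
Bg=\int_0^T\partial_\nu y_0(T-t)\;\partial_\nu e^{t\Delta}g\;dt,
$$
which is the shape gradient of $J_g$. For a moving domain, duality makes the integrand vanish at each time, and unique continuation applies. Here only the integral vanishes. We read $Bg=0$ as a free boundary condition and show that, for $g\ne0$, it forces analyticity on a dense open set. Conversely, we solve $Bg=0$ on every analytic domain when $f>0$.

The idea that an overdetermined condition forces analyticity comes from Kinderlehrer and Nirenberg [12]. It was used by Williams [17] for the Pompeiu problem, and by Cakoni and Vogelius [4] and Salo and Shahgholian [13] for non-scattering obstacles. The last paper also has a converse based on the Cauchy–Kovalevskaya theorem. Our condition differs in that it couples infinitely many elliptic equations, and the leading term of its linearization cancels.

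Gradients similar to $Bg$ occur in Savo's study [14] of domains that are critical for the heat content at all times, and in the desensitizing problem of Ervedoza, Lissy and Privat [9]. For control of the Schrödinger equation by a moving domain, see [8]. We know of no earlier proof or disproof of the two properties above for time-independent shapes.

Section 1 computes the shape derivatives. Section 2 treats nowhere analytic boundaries. It uses harmonic coordinates, which gain one derivative as in the higher order boundary Harnack inequality [6], and Angenent's parameter trick [3] in its localized form [10]. Section 3 treats analytic boundaries, using polyharmonic Cauchy problems whose order grows with the frequency of the data.

## 1. The control problem for a time-independent shape

### 1.1. The reference state and the adjoint state

Fix an integer $s>n/2+2$, and let $d$ be the distance to $M$. The resolvent $R(z)=(z-\Delta)^{-1}$ of the Dirichlet Laplacian satisfies the classical estimate
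$$
\|R(z)F\|_{W^{2,b}}+|z|\,\|R(z)F\|_{L^b}\le C_b\|F\|_{L^b},\qquad 1<b<\infty, \tag{1.1}
$$
in the sector $|\arg(z-1)|\le3\pi/4$. Let $\Gamma$ be the boundary of this sector, oriented upwards, and put
$$
\ell(u)=\frac1{2\pi i}\int_\Gamma e^{Tz}u(z)\,\frac{dz}{z}.
$$
The weight decays exponentially on $\Gamma$, and $\ell(1)=1$, $\ell(z)=0$. We call a family $u(z)$ of smooth functions *tempered* if each of its $C^k$ norms grows at most polynomially on $\Gamma$. By (1.1) and elliptic regularity, $Y(z)=R(z)f$ is tempered on $\overline{\Omega_0}$. Moreover
$$
\ell(Y)=y_0(T),\qquad \ell(zY)=e^{T\Delta}f .
$$

Let $g$ be a measurement. Convolution with a truncated fundamental solution of $\Delta^L$, with $L$ large, gives $g=\Delta^Lg'+g''$, where $g',g''\in L^2$ have compact support in $\Omega_0$. If $g\in L^2$ we take $g'=0$. We define the adjoint state and the two fluxes by
$$
\Phi(z)=R(z)(z^Lg'+g''),\qquad p=\partial_\nu\Phi,\qquad q=\partial_\nu Y .
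$$
If $u$ is smooth on $\overline{\Omega_0}$ and $\Delta u=zu$, Green's formula gives
$$
\langle g,u\rangle=\int_{\Omega_0}(z^Lg'+g'')\,u=-\int_Mp\,u. \tag{1.2}
$$

Near $M$ we have $\Delta\Phi=z\Phi$, and every $C^k$ norm of $\Phi$ there decays faster than any power of $|z|$ in the sector. Indeed, let $\chi,\tilde\chi$ be cutoffs vanishing near the supports of $g',g''$, with $\tilde\chi=1$ near $\operatorname{supp}\chi$. Then $\chi\Phi=-R(z)[\Delta,\chi]\tilde\chi\Phi$, so
$$
\|\chi\Phi\|_{H^1}\le C|z|^{-1/2}\|\tilde\chi\Phi\|_{H^1}.
$$
Iteration and elliptic regularity give the claim.

We set
$$
Bg=\ell(pq),\qquad Wg=\ell(p).
$$
These are real smooth functions on $M$. By Laplace inversion, $Bg$ is the function of the Introduction and $Wg=\int_0^T\partial_\nu e^{t\Delta}g\,dt$.

### 1.2. Linearized problem and second variation

Let $E_zk$ be the solution of $\Delta u=zu$ with boundary value $k$, and let $\mathcal N_zk=\partial_\nu E_zk$.

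**Proposition 1.1.** *The map $J_g$ is $C^\infty$ near $0$ in $H^s(M)$. For $v\in C^\infty(M)$,*
$$
dJ_g(0)v=\langle g,y_v'(T)\rangle=\int_Mv\,Bg. \tag{1.3}
$$
*If $Bg=0$ on $M$, then*
$$
Q(v):=\tfrac12d^2J_g(0)[v,v]=-\frac12\int_Mf\,v^2\,Wg-\ell\Big(\int_Mvp\,\mathcal N_z(vq)\Big). \tag{1.4}
$$

*Proof.* Extend $v\nu$, linearly in $v$, to a $C^2$ field $\varphi_v$ vanishing near the supports of $g',g''$. Let $Y_v$ be the analogue of $Y$ in $\Omega_v$, and let $\overline Y_v=Y_v\circ(id+\varphi_v)$. Then
$$
(z-\Delta_v)\overline Y_v=f\circ(id+\varphi_v),
$$
where the pulled back Laplacian $\Delta_v\in\mathcal L(H^2,L^2)$ depends smoothly on $v$. By (1.1) and a Neumann series, $v\mapsto\overline Y_v\in H^2$ is smooth, with bounds uniform in $z\in\Gamma$. Hence
$$
J_g(v)-J_g(0)=\ell\Big(\int_{\Omega_0}(z^Lg'+g'')(\overline Y_v-Y)\Big)
$$
is smooth, and may be differentiated under $\ell$.

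For smooth $v$, the function $\overline Y_{\tau v}$ is smooth in $(\tau,x)$ up to the boundary. Write $Y_{\tau v}=Y+\tau Y^{(1)}+\tau^2Y^{(2)}+O(\tau^3)$. Both coefficients solve $\Delta u=zu$. Expanding $Y_{\tau v}(x+\tau v\nu)=0$ gives, on $M$,
$$
Y^{(1)}=-vq,\qquad Y^{(2)}=v\,\mathcal N_z(vq)-\tfrac12v^2\partial_\nu^2Y .
$$
In particular $y_v'(T)=\ell(Y^{(1)})$. The equation for $Y$ gives $\partial_\nu^2Y=-f-\kappa q$ on $M$, where $\kappa=\operatorname{div}\nu$. Both formulas now follow from (1.2). ∎

## 2. Controllability when the boundary is nowhere analytic

### 2.1. Analyticity of critical shapes

Let $g\ne0$ be a measurement with $Bg=0$ on $\gamma$. We look for a point of $\gamma$ near which $M$ is analytic. In steps (i)–(iii) we assume that $f$ has no zero on $\gamma$.

**(i). Choice of a non-degenerate point**

Put $w_j=\ell(z^j\Phi)$ for $j\ge0$. These real functions are smooth near $M$, vanish on $M$, and satisfy $\Delta w_j=w_{j+1}$ near $M$.

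**Lemma 2.1.** *There is $j\geq 0$ such that $\partial_\nu w_j\not\equiv0$ on $\gamma$.*

*Proof.* Suppose not, and fix $x\in\gamma$. The function $t\mapsto\int_\Gamma e^{tz}p(z,x)\,dz/z$ is analytic for $t>0$ and vanishes to infinite order at $T$. It therefore vanishes for $t>0$. Since $p$ decays rapidly, $\Gamma$ can be replaced by the line $\operatorname{Re}z=1$. The integral over this line also vanishes for $t<0$, by moving the line to the right. Fourier inversion gives $p(\cdot,x)=0$.

Now $\Phi$ is meromorphic in $z$. Its residue at an eigenvalue of $\Delta$ is $\sum\langle g,\phi\rangle\phi$, where $\phi$ runs over an orthonormal basis of the eigenspace. This eigenfunction has zero Cauchy data on $\gamma$, so it vanishes by unique continuation. Thus $g$ annihilates all eigenfunctions. The eigenfunction expansion of a test function converges in $C^\infty$, so $g=0$, a contradiction. ∎

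Let $m$ be the least such $j$. Choose the origin at a point of $\gamma$ where $\partial_\nu w_m\ne0$, and the $x_n$ axis along the inner normal.

**(ii). Harmonic coordinates**

Let $\xi'=(x_1,\dots,x_{n-1})$, and let $\xi_n$ be a multiple of a Green function of $\Omega_0$. By Hopf's lemma we can normalize it so that $\nabla\xi_n(0)=(0,\dots,0,1)$. Then $\xi$ maps a neighborhood of $0$ in $\overline{\Omega_0}$ onto a closed half-ball $D\subset\{\xi_n\ge0\}$, with flat face $D'$. The inverse map is $x=(\xi',\Psi(\xi))$, and $M$ is locally the graph of $\Psi(\cdot,0)$.

In this section, subscripts on $\Psi,\Phi,V,Z,\eta,u$ denote derivatives in $\xi$. Since the coordinates $\xi_j$ are harmonic, the Laplacian in $x$ has no first order terms in these coordinates. It becomes
$$
A[\Psi]=\sum_{j<n}\partial_j^2-2\sum_{j<n}\frac{\Psi_j}{\Psi_n}\partial_j\partial_n+\frac{1+\sum_{j<n}\Psi_j^2}{\Psi_n^2}\,\partial_n^2 .
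$$
As $x_n$ is harmonic, we have
$$
A[\Psi]\Psi=0,\qquad (A[\Psi]-z)\Phi=0\qquad\text{in }D. \tag{2.1}
$$

We need a third unknown $V$. If $m=0$, take $V=Y$. The condition $Bg=0$ gives
$$
(A[\Psi]-z)V+f(\xi',\Psi)=0\ \text{ in }D,\qquad \ell(V_n\Phi_n)=0\ \text{ on }D'. \tag{2.2}
$$
If $m\ge1$, take $V=\partial w_{m-1}/\partial x_n$. The gradient of $w_{m-1}$ vanishes on $\gamma$, so its Hessian there is a multiple of $\nu\otimes\nu$. The trace of this Hessian is $w_m=0$, so the Hessian vanishes. Therefore
$$
A[\Psi]V-\Psi_n^{-1}\ell(z^m\Phi_n)=0\ \text{ in }D,\qquad V_n=0\ \text{ on }D'. \tag{2.3}
$$
In both cases $\Phi=V=0$ on $D'$. We write $U=(\Psi,\Phi,V)$.

**(iii). An estimate for the linearized system**

Let $\mathcal H^k$ be the space of functions $\Gamma\to H^k(D)$ with finite norm
$$
\|u\|_{\mathcal H^k}^2=\int_\Gamma\big(\|u(z)\|_{H^k}^2+|z|^k\|u(z)\|_{L^2}^2\big)\,|e^{Tz}|\,|dz| .
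$$
Put $\mathcal V^k=\mathcal H^k$ if $m=0$, and $\mathcal V^k=H^k(D)$ if $m\ge1$. For small $r$, let $\mathcal E_r$ be the space of triples
$$
\dot U=(\eta,\dot\Phi,\dot V)\in H^s(D;\mathbb R)\times\mathcal H^{s+1}\times\mathcal V^{s+1}
$$
supported in $\{|\xi|\le r\}$, with $\dot\Phi=\dot V=0$ on $D'$. All spaces are regarded as real Hilbert spaces.

Evaluate at $U+\dot U$ the four left-hand sides in (2.1) and (2.2), or in (2.1) and (2.3). This defines a map, for $\dot U$ near $0$ in $\mathcal E_r$,
$$
\mathcal F(\dot U)\in H^{s-2}(D)\times\mathcal H^{s-1}\times\mathcal V^{s-1}\times H^{s-1/2}(D').
$$
It is real-analytic, because $f$ is analytic and:

- $H^{s-1}$ is an algebra, which acts boundedly on $H^{s-2}$ and on $\mathcal H^{s-1}$;
- by interpolation, second derivatives and multiplication by $z$ map $\mathcal H^{s+1}$ to $\mathcal H^{s-1}$;
- by the Cauchy–Schwarz inequality, $(u,\tilde u)\mapsto\ell(u\tilde u)$ is bounded from $\mathcal H^s\times\mathcal H^s$ to $H^s$.

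**Lemma 2.2.** *If $r$ is small enough, then $\|\dot U\|\le C\|d\mathcal F(0)\dot U\|$ on $\mathcal E_r$.*

*Proof.* Constants in this proof do not depend on $r$, and $\Delta$ is the Laplacian in $\xi$. Put
$$
\varepsilon=\|d\mathcal F(0)\dot U\|+r\|\dot U\|,
$$
and write $O_k(\varepsilon)$ for a function of $H^k$ norm at most $C\varepsilon$. If $u$ is supported in $\{|\xi|\le r\}$ and $\beta$ is smooth with $\beta(0)=0$, Poincaré's inequality gives
$$
\|u\|_{H^{k-1}}\le Cr\|u\|_{H^k},\qquad \|\beta u\|_{H^k}\le Cr\|\beta\|_{C^{k+1}}\|u\|_{H^k}.
$$
We may therefore freeze coefficients at $0$ and drop lower order terms, at a cost $C\varepsilon$.

At the origin $A[\Psi]=\Delta$. The derivative of $A[\Psi]u$ with respect to $\Psi$, with coefficients frozen there, is $\eta\mapsto-2\sum_{j\le n}u_{jn}(0)\eta_j$. Thus (2.1) gives
$$
\Delta\eta=O_{s-2}(\varepsilon),\qquad
\Big\|(\Delta-z)\dot\Phi-2\sum_{j\le n}\Phi_{jn}(z,0)\eta_j\Big\|_{\mathcal H^{s-1}}\le C\varepsilon. \tag{2.4}
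$$
If $m=0$, the second estimate also holds with $V,\dot V$ in place of $\Phi,\dot\Phi$.

We claim that there are a constant $c\ne0$, independent of $r$ and $\dot U$, and a function $Z$ supported in $\{|\xi|\le r\}$, such that $\|Z\|_{H^{s+1}}\le C\|\dot U\|$ and
$$
\Delta Z=c\,\eta_n+O_{s-1}(\varepsilon),\qquad Z|_{D'}=0,\qquad \|Z_n\|_{H^{s-1/2}(D')}\le C\varepsilon. \tag{2.5}
$$

*Case $m=0$.* Take $Z=\ell\big(\Phi_n(z,0)\dot V+V_n(z,0)\dot\Phi\big)$. The bound on $Z_n$ is the linearized boundary condition in (2.2). The function $\ell\big(z\Phi_n(z,0)\dot V+zV_n(z,0)\dot\Phi\big)$ is bounded by $C\|\dot U\|$ in $H^{s+1}$, hence is $O_{s-1}(\varepsilon)$. So (2.4) gives
$$
\Delta Z=2\sum_{j\le n}\big[\partial_j\ell(V_n\Phi_n)\big](0)\,\eta_j+O_{s-1}(\varepsilon).
$$
The coefficients with $j<n$ vanish by (2.2). The equations at the origin give $V_{nn}=-f(0)$ and $\Phi_{nn}=0$. Hence (2.5) holds with $c=-2f(0)\,\partial_nw_0(0)\ne0$.

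*Case $m\ge1$.* Take $Z=\dot V$ and $c=\partial_nw_m(0)\neq0$. By (2.3), $V_{jn}(0)=0$ for $j<n$ and $V_{nn}(0)=c$. The term $\ell(z^m\dot\Phi_n)$ is bounded by $C\|\dot U\|$ in $H^s$, hence is $O_{s-1}(\varepsilon)$. The linearized equation is therefore
$$
\Delta Z-2c\,\eta_n+c\,\eta_n=O_{s-1}(\varepsilon),
$$
and (2.5) follows.

From (2.4) and (2.5) we get $\Delta^2Z=O_{s-3}(\varepsilon)$. The Dirichlet estimate for $\Delta^2$ in a half-space [1] yields
$$
\|Z\|_{H^{s+1}}\le C\big(\|\Delta^2Z\|_{H^{s-3}}+\|Z_n\|_{H^{s-1/2}(D')}+\|Z\|_{L^2}\big)\le C\varepsilon .
$$
Since $c\neq0$, (2.5) gives $\eta_n=O_{s-1}(\varepsilon)$. The Neumann estimate for $\Delta$ then gives $\eta=O_s(\varepsilon)$.

Finally, for $z\in\Gamma$ and $u$ vanishing on the boundary of the half-space, we have the estimate with parameter [2]
$$
\|u\|_{H^{s+1}}+|z|^{\frac{s+1}2}\|u\|_{L^2}\le C\big(\|(\Delta-z)u\|_{H^{s-1}}+|z|^{\frac{s-1}2}\|(\Delta-z)u\|_{L^2}\big).
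$$
With (2.4), it bounds $\dot\Phi$ by $C\varepsilon$, and also $\dot V$ when $m=0$. When $m\ge1$, $\dot V=Z$ has already been bounded. Thus $\|\dot U\|\le C\varepsilon$, and the term $Cr\|\dot U\|$ is absorbed for small $r$. ∎

**(iv). Analytic dependence on tangential translations**

**Theorem 2.3.** *If $g\ne0$ is a measurement and $Bg=0$ on $\gamma$, then a dense open subset of $\gamma$ is a real-analytic hypersurface.*

*Proof.* The hypothesis passes to open subsets of $\gamma$, so it suffices to find one point of analyticity.

Suppose first that $f$ vanishes identically on $\gamma$. Since $f\not\equiv0$ is analytic, some $\partial^\alpha f$ vanishes on $\gamma$ while its gradient is nonzero at a point of $\gamma$. Near that point, $\gamma$ is the analytic hypersurface $\{\partial^\alpha f=0\}$.

Otherwise, shrink $\gamma$ so that $f$ has no zero on it, apply steps (i)–(iii), and fix $r$ as in Lemma 2.2. Let $\zeta$ be a smooth cutoff supported in $\{|\xi|<r/2\}$ and equal to $1$ near $0$. For small $a\in\mathbb R^{n-1}$ put
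$$
\Theta_a(\xi)=(\xi'+\zeta(\xi)a,\ \xi_n),\qquad \dot U_a=U\circ\Theta_a-U .
$$
Since $U$ is smooth and tempered, $a\mapsto\dot U_a$ is continuous with values in $\mathcal E_r$.

The triple $U\circ\Theta_a$ solves the system of step (ii) with two changes: $\nabla$ becomes $(D\Theta_a)^{-\top}\nabla$, and the first argument of $f$ becomes $\xi'+\zeta a$. Write this system as $\mathcal F(\dot U_a,a)=0$. For the reasons given before Lemma 2.2, $\mathcal F(\dot U,a)$ is jointly real-analytic. It reduces to $\mathcal F(\dot U)$ at $a=0$.

By Lemma 2.2, the operator $d\mathcal F(0)$ between Hilbert spaces has a bounded left inverse $P$. The analytic implicit function theorem applies to $P\mathcal F(\dot U,a)=0$. Its unique small solution is $\dot U_a$, which is therefore analytic in $a$. Evaluating the first component at $\xi=0$ shows that $a\mapsto\Psi(a,0)$ is analytic. ∎

### 2.2. Controllability result

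**Theorem 2.4.** *Assume that $\gamma$ is nowhere analytic.*

1. *The space $\{y_v'(T):v\in C_c^\infty(\gamma)\}$ is dense in $C^\infty(\Omega_0)$. In particular, its traces are dense in $L^2(\omega)$ for every $\omega\Subset\Omega_0$.*
2. *Let $g_1,\dots,g_N$ be linearly independent measurements. There is an $N$-dimensional subspace of $C_c^\infty(\gamma)$ on which $v\mapsto(J_{g_1}(v),\dots,J_{g_N}(v))$ is a local diffeomorphism at $0$.*

*Proof.* The dual of $C^\infty(\Omega_0)$ is the space of measurements. By (1.3), a measurement annihilating all the $y_v'(T)$ satisfies $Bg=0$ on $\gamma$. It is zero by Theorem 2.3, and the Hahn–Banach theorem gives the first statement.

The same argument shows that the forms $dJ_{g_j}(0)$ are linearly independent on $C_c^\infty(\gamma)$. Choose an $N$-dimensional subspace on which they remain independent, and apply the inverse function theorem. ∎

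## 3. Lack of controllability when the boundary is analytic

Throughout this section, $M$ is real-analytic and $f>0$ on $\overline{\Omega_0}$.

### 3.1. Analytic estimates

For small $r$, let $|h|_r$ be the supremum of the modulus of the holomorphic extension of $h$ to $\{x\in\mathbb C^n:\operatorname{dist}(x,M)<r\}$. Functions on $M$ are first extended to be constant along normals.

**Lemma 3.1.** *For each small $r$ there are $r',C>0$ with the following property. If $F\in L^\infty(\Omega_0)$ equals $\chi(d)h$ on $\{d<r/2\}$, where $|\chi|\le1$, then*
$$
|\partial_\nu R(z)F|_{r'}\le C\big(|h|_r+\|F\|_{L^\infty}\big)\qquad(z\in\Gamma).
$$

*Proof.* Near a point of $M$ take analytic coordinates $(\xi',d)$ centered at that point. Let $\Theta_a(\xi',d)=(\xi'+\zeta a,d)$. Here $\zeta$ is a smooth cutoff, equal to $1$ near the point and supported in the chart and in $\{d<r/2\}$.

For $u=R(z)F$ and small real $a$, the function $u\circ\Theta_a$ solves a Dirichlet problem
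$$
(z-\Delta_a)(u\circ\Theta_a)=F\circ\Theta_a .
$$
Fix $b>n$. The maps $a\mapsto\Delta_a\in\mathcal L(W^{2,b},L^b)$ and $a\mapsto F\circ\Theta_a\in L^b$ extend holomorphically to a complex ball independent of $F$, because $\Theta_a$ leaves $\chi(d)$ unchanged.

By (1.1) and a Neumann series, $a\mapsto u\circ\Theta_a\in W^{2,b}\subset C^1$ extends holomorphically to a smaller ball independent of $z$ and $F$. It is bounded there by $C(|h|_r+\|F\|_{L^\infty})$. Its derivative in $d$ at the chosen point is $\partial_du(a,0)$. A finite covering of $M$ finishes the proof. ∎

**Lemma 3.2.** *For each small $r$ there are $r',C>0$ with the following property. Given real functions $k_0,k_1$ on $M$ with $|k_0|_r,|k_1|_r<\infty$, there are real functions $h_j$, $j\ge0$, such that*
$$
\Delta h_0=0,\quad \Delta h_{j+1}=h_j\ \text{ near }M,\qquad h_j=0,\quad \sum_jz^j\partial_\nu h_j=-(k_0+zk_1)\ \text{ on }M,
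$$
*and $|h_j|_{r'}\le C^{j}j^{-2j}(|k_0|_r+|k_1|_r)$ for $j\ge1$.*

*Proof.* Solve the Laplace equation in the variables $(x,\sigma)\in\mathbb R^{n+1}$, with Cauchy data $0$ and $-(k_0+zk_1)\cos(\sqrt z\,\sigma)$ on $M\times\mathbb R$. By the linear Cauchy–Kovalevskaya theorem [11, §9.4], the solution $H$ is holomorphic in a complex neighborhood of $M\times\{0\}$ that depends only on $r$. It is entire in $z$, and bounded by
$$
C(1+|z|)\,e^{|z|^{1/2}}(|k_0|_r+|k_1|_r).
$$
By uniqueness, $\partial_\sigma^2H=-zH$, so $\Delta_xH=zH$. Write $H|_{\sigma=0}=\sum z^jh_j$ and apply Cauchy's inequality on $|z|=j^2$. ∎

The $h_j$ are determined by their Cauchy data, so they do not depend on $r$.

Let $(e_i)$ be a real orthonormal basis of $L^2(M)$ with $-\Delta_Me_i=\lambda_i^2e_i$, $\lambda_i\geq0$. We use two classical facts. First, there is $K$ such that for all small $r$
$$
|e_i|_r\le C_r\,e^{Kr\lambda_i}. \tag{3.1}
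$$
This is the interior analytic estimate, at scale $r$, for the harmonic function $e^{\lambda_i\sigma}e_i$ on $M\times\mathbb R$; compare [7, §7]. Second, for each small $r$ there are $\rho,C>0$ such that
$$
\|k\|_{X_\rho}:=\sum_i|\langle k,e_i\rangle|\,e^{\rho\lambda_i}\le C|k|_r. \tag{3.2}
$$
This follows from $\|\Delta_M^jk\|_{L^2}\le C^{j+1}(2j)!\,|k|_r$ and Weyl's law; see [15]. We denote by $X_\rho$ the Banach space of real functions on $M$ with this norm.

### 3.2. Construction of the adjoint states

**Proposition 3.3.** *There are $\rho,\delta_0>0$ with the following property. Let $S=\{x\in\Omega_0:\delta_1\le d(x)\le\delta_2\}$, where $0<\delta_1<\delta_2<\delta_0$. Then every element of $X_\rho\times X_\rho$ equals $(Bg,Wg)$ for some continuous function $g$ supported in $S$.*

*Proof.* **(i). Choice of the radii.** Put $q_0=\ell(q)$ and $q_1=\ell(zq)=\partial_\nu e^{T\Delta}f$. By Hopf's lemma, $q_1<0$. By Lemma 3.1 applied to $f$, there is a small $r_1$ for which $\sup_\Gamma|q(z)|_{r_1}$, $|q_0|_{r_1}$ and $|1/q_1|_{r_1}$ are finite. Choose successively:

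- $r_2$, given by Lemma 3.2 for $r=r_1$;
- $r_3\le r_1$, given by Lemma 3.1 for $r=r_2$;
- $\rho$, given by (3.2) for $r=r_3$;
- $r_4\le r_1$ with $Kr_4\le\rho/2$;
- $r_5$, given by Lemma 3.2 for $r=r_4$.

Take $\delta_0\le\frac12\min(r_2,r_5)$, small enough for the signed distance to $M$ to be analytic near $\{d\le\delta_0\}$.

**(ii). An approximate solution for one frequency.** Let $\mathbf e$ be one of the vectors $(e_i,0)$, $(0,e_i)$. Define $k_0,k_1$ by
$$
(q_0k_0+q_1k_1,\ k_0)=\mathbf e .
$$
Then $|k_0|_r+|k_1|_r\le C|e_i|_r$ for $r\le r_1$. Let $h_j$ be given by Lemma 3.2.

For each $m\ge1$ there is a smooth cutoff $0\le\chi_m\le1$, equal to $1$ on $(-\infty,\delta_1]$ and to $0$ on $[\delta_2,\infty)$, with $|\chi_m^{(j)}|\le(Cm)^j$ for $j\le2m+2$ [11, §1.4]. Put
$$
F=\chi_m(d)\,h_m,\qquad g_{\mathbf e}=\Delta^{m+1}F .
$$
Since $\Delta^{m+1}h_m=0$, the function $g_{\mathbf e}$ is supported in $S$.

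As $d$ is analytic, $|\partial^\alpha(\chi_m\circ d)|\le(Cm)^{|\alpha|}$ for $|\alpha|\le2m+2$. For the same $\alpha$, Cauchy's inequalities give $|\partial^\alpha h_m|\le(Cm)^{|\alpha|}|h_m|_{r_5}$ on $S$. By Leibniz's rule, Lemma 3.2 and (3.1),
$$
\|g_{\mathbf e}\|_{L^\infty}\le C^mm^{2m+2}|h_m|_{r_5}\le C_1^m\,e^{\rho\lambda_i/2}. \tag{3.3}
$$

The functions $\Delta^jF$, $j\le m$, equal $h_{m-j}$ near $M$ and so vanish on $M$. Therefore
$$
R(z)g_{\mathbf e}=z^{m+1}R(z)F-\sum_{j=0}^mz^{m-j}\Delta^jF .
$$
The flux associated with $g_{\mathbf e}$ is thus
$$
p=k_0+zk_1+z^{m+1}\partial_\nu R(z)F .
$$
The first two terms contribute exactly $\mathbf e$ to $(\ell(pq),\ell(p))$. For the last one we use Lemma 3.1, (3.2), and the bound $\int_\Gamma|z|^m|e^{Tz}||dz|\le C^mm^m$. This gives
$$
\|(Bg_{\mathbf e},Wg_{\mathbf e})-\mathbf e\|_{X_\rho\times X_\rho}\le C^mm^m|h_m|_{r_2}\le C_2^m\,m^{-m}e^{Kr_1\lambda_i}. \tag{3.4}
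$$
The product space carries the sum norm, and $C_1,C_2$ are independent of $i$ and $m$.

**(iii). Summation.** For the frequency $\lambda_i$ we choose
$$
m=m_*+\big\lceil\lambda_i/\sqrt{\log(2+\lambda_i)}\,\big\rceil,\qquad m_*\ge2 .
$$
Then $\lambda_i\le Cm\sqrt{\log m}$ with an absolute constant $C$. If $m_*$ is large, the right side of (3.4) is therefore at most $1/2$ for every $i$. Fix such an $m_*$. Since $m=o(\lambda_i)$ as $i\to\infty$, (3.3) gives $\|g_{\mathbf e}\|_{L^\infty}\le Ce^{\rho\lambda_i}$.

The space $X_\rho\times X_\rho$ is a weighted $\ell^1$ space, in which $\mathbf e$ has norm $e^{\rho\lambda_i}\ge1$. So $\mathbf e\mapsto g_{\mathbf e}$ extends to a bounded operator $G$ from this space to the continuous functions supported in $S$.

By (1.1), $B$ and $W$ are continuous for the uniform norm. Hence (3.4) gives $\|(B,W)G-I\|\le1/2$, and $(B,W)G$ is invertible. ∎

### 3.3. Non-controllability results

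Let $\Sigma_\delta=\{x\in\Omega_0:d(x)=\delta\}$.

**Theorem 3.4.** *Assume that $M$ is analytic, that $f>0$ on $\overline{\Omega_0}$, and that $\omega\supset\Sigma_\delta$ for some $\delta\in(0,\delta_0)$. Then the closure of $\{y_v'(T)|_\omega:v\in C^\infty(M)\}$ has infinite codimension in $L^2(\omega)$.*

*Proof.* The open set $\omega$ contains a shell $S$ as in Proposition 3.3. For each $i$ there is a continuous $g$ supported in $S$ with $Bg=0$ and $Wg=e_i$. These functions are linearly independent. By (1.3), they are orthogonal to every $y_v'(T)$. ∎

The obstruction persists in the nonlinear problem.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4, there are $g\in C_c(\omega)$ and $c,\varepsilon>0$ such that*
$$
\int_\omega g\,y_v(T)\ \ge\ \int_\omega g\,y_0(T)+c\,\|v\|_{L^2(M)}^2
$$
*for every $v\in C^\infty(M)$ such that $\|v\|_{H^{3s}}\le\varepsilon$ and the set $\{v\ne0\}$ has area at most $\varepsilon$.*

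*Proof.* Constants belong to $X_\rho$, so we can choose $g$ with $Bg=0$ and $Wg=-2$. Then $dJ_g(0)=0$, and (1.4) reads
$$
Q(v)=\int_Mfv^2-\ell\Big(\int_Mvp\,\mathcal N_z(vq)\Big).
$$
We show that the last term is bounded by $C\|v\|_{H^{-1/2}}^2$.

Green's formula gives
$$
\int_Mvp\,(\mathcal N_z-\mathcal N_0)(vq)=z\int_{\Omega_0}E_0(vp)\,E_z(vq).
$$
We have $E_z=(I-zR(z))E_0$, and $E_0$ is bounded from $H^{-1/2}(M)$ to $L^2(\Omega_0)$. Since $p$ and $q$ are tempered, the contribution of $\mathcal N_z-\mathcal N_0$ has the required bound.

The operator $\mathcal N_0$ is symmetric, so
$$
\int_Mvp\,\mathcal N_0(vq)=\int_Mpq\,v\,\mathcal N_0v-\frac12\int_Mv\,\big[[\mathcal N_0,p],q\big]v .
$$
The first term is annihilated by $\ell$, because $\ell(pq)=0$. Since $\mathcal N_0$ is a pseudodifferential operator of order $1$, the double commutator has order $-1$. Its norm from $H^{-1/2}$ to $H^{1/2}$ is controlled by finitely many derivatives of $p$ and $q$. This proves the bound.

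By the Sobolev and Hölder inequalities, there is $\theta>0$ such that $\|v\|_{H^{-1/2}}\le C\varepsilon^\theta\|v\|_{L^2}$ whenever $\{v\neq0\}$ has area at most $\varepsilon$. For small $\varepsilon$ we obtain
$$
Q(v)\ge\tfrac12(\min_Mf)\,\|v\|_{L^2}^2 .
$$
Finally, Proposition 1.1 and interpolation give
$$
|J_g(v)-J_g(0)-Q(v)|\le C\|v\|_{H^s}^3\le C\|v\|_{L^2}^2\|v\|_{H^{3s}}\le C\varepsilon\|v\|_{L^2}^2 .
$$
The result follows by decreasing $\varepsilon$. ∎

**Remark.** For this choice of $g$, the restriction on the area cannot be removed in general. If $f\equiv1$, then $\partial Y/\partial x_j=E_z(\nu_jq)$, so $\sum_j\nu_j\mathcal N_z(\nu_jq)=-1-\kappa q$. It follows that $\sum_jQ(\nu_j)=-\operatorname{area}(M)<0$.

## Conclusion

For a nonzero analytic source independent of time, a fixed deformation of any nowhere analytic piece of the boundary controls the linearized temperature at time $T$ approximately. It also gives local exact control of any finite family of independent measurements. For a positive source, every analytic domain has measurements that no fixed deformation changes to first order. One of them cannot be lowered by any small deformation supported on a set of small area.

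Three cases are not settled here: boundaries that are analytic on a dense open set but not everywhere, analytic domains observed on a region containing no hypersurface $\Sigma_\delta$ with $\delta<\delta_0$, and sources that depend on time or are not analytic. The remark above also leaves open whether deformations of the whole of an analytic boundary restore local controllability of measurements through higher order terms.

## References

[1] S. Agmon, A. Douglis and L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I*, Comm. Pure Appl. Math. **12** (1959), 623–727.

[2] M. S. Agranovich and M. I. Vishik, *Elliptic problems with a parameter and parabolic problems of general type*, Russian Math. Surveys **19** (1964), no. 3, 53–157.

[3] S. Angenent, *Nonlinear analytic semiflows*, Proc. Roy. Soc. Edinburgh Sect. A **115** (1990), 91–107.

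[4] F. Cakoni and M. Vogelius, *Singularities almost always scatter: regularity results for non-scattering inhomogeneities*, Comm. Pure Appl. Math. **76** (2023), 4022–4047.

[5] D. Chenais and E. Zuazua, *Controllability of an elliptic equation and its finite difference approximation by the shape of the domain*, Numer. Math. **95** (2003), 63–99.

[6] D. De Silva and O. Savin, *A note on higher regularity boundary Harnack inequality*, Discrete Contin. Dyn. Syst. **35** (2015), 6155–6163.

[7] H. Donnelly and C. Fefferman, *Nodal sets of eigenfunctions on Riemannian manifolds*, Invent. Math. **93** (1988), 161–183.

[8] A. Duca, R. Joly and D. Turaev, *Control of the Schrödinger equation by slow deformations of the domain*, arXiv:2203.00486.

[9] S. Ervedoza, P. Lissy and Y. Privat, *Desensitizing control for the heat equation with respect to domain variations*, J. Éc. polytech. Math. **9** (2022), 1397–1429.

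[10] J. Escher, J. Prüss and G. Simonett, *A new approach to the regularity of solutions for parabolic equations*, in "Evolution Equations", Dekker, New York, 2003, 167–190.

[11] L. Hörmander, "The Analysis of Linear Partial Differential Operators I", 2nd edition, Springer, Berlin, 1990.

[12] D. Kinderlehrer and L. Nirenberg, *Regularity in free boundary problems*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **4** (1977), 373–391.

[13] M. Salo and H. Shahgholian, *Free boundary methods and non-scattering phenomena*, arXiv:2106.15154.

[14] A. Savo, *On the heat content functional and its critical domains*, arXiv:2010.05860.

[15] R. T. Seeley, *Eigenfunction expansions of analytic functions*, Proc. Amer. Math. Soc. **21** (1969), 734–738.

[16] J. Touboul, *Controllability of the heat and wave equations and their finite difference approximations by the shape of the domain*, arXiv:0705.4221.

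[17] S. A. Williams, *Analyticity of the boundary for Lipschitz domains without the Pompeiu property*, Indiana Univ. Math. J. **30** (1981), 357–369.
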